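\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pa}{par}

\title{Embedding a Point Set in Nearly Input-Sparsity Time\\ at Fixed Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse Johnson-Lindenstrauss matrix maps $n$ points to $O(\eps^{-2}\lg n)$ dimensions at a cost of $O(\eps^{-1}\lg n)$ operations per non-zero input entry. For fixed $\eps$, sparser matrices do not exist in general. H{\o}gsgaard, Kamma, Larsen, Nelson and Schwiegelshohn showed that this obstacle persists when the input dimension $d$ is far below $n$.

We show that the factor $\lg n$ can nevertheless be replaced by $\lg\lg n$ if the points are embedded together. For fixed $\eps$, our randomized algorithm embeds any $n$ real vectors, having $N$ non-zeros in total, into $O(\lg n)$ dimensions in expected time $O((N+n\lg n)\lg\lg n)$. This is within a factor $\lg\lg n$ of the size of the input and output. The bound holds for every $d$ and every aspect ratio, on a real RAM with word operations and word-size rounding. The embedding depends on the point set and is not linear.

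We also give a data-oblivious linear map into $O(\eps^{-2}\lg n)$ dimensions that is faster than sparse matrices when applied, exactly, to all $n$ points at once. Up to a factor $(\lg n)^{o(1)}$, and apart from writing the output, it costs $\eps^{-1}\min\{\lg d,\lg^{2/3}n\}$ per non-zero, and at most $\sqrt{\lg n}$ for fixed $\eps$.
\end{abstract}

\section{Introduction}
The Johnson-Lindenstrauss (JL) lemma~\cite{JL84} assigns to any points $x_1,\dots,x_n\in\R^d$ images $y_1,\dots,y_n\in\R^m$, with $m=O(\eps^{-2}\lg n)$, such that
\begin{equation}\label{eq:jl}
\|y_p-y_q\|^2\in(1\pm\eps)\|x_p-x_q\|^2\qquad\text{for all }p,q\in[n].
\end{equation}
Here and below, $\|\cdot\|$ is the Euclidean norm. The dimension is optimal unless it is close to $\min\{n,d\}$~\cite{LN17}; see~\cite{Jai26} for the remaining range. The time needed to compute the images is much less well understood.

One line of work, begun by Ailon and Chazelle~\cite{AC09}, uses Fourier-like matrices. It reaches $O(d\lg m)$ time per point when $m\le d^{1/2-\Omega(1)}$~\cite{AL09}; see also~\cite{JPS}. These transforms pay for all $d$ coordinates even if almost all of them are zero.

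A second line~\cite{DKS10,KN14} uses matrices with $s$ non-zeros per column, and thus pays $s$ operations per non-zero of the input. Kane and Nelson~\cite{KN14} achieved $s=O(\eps^{-1}\lg n)$. Nelson and Nguyen~\cite{NN13} proved that $s=\Omega(\eps^{-1}\lg n/\lg(1/\eps))$ is necessary at the optimal dimension when $d\ge n$. H{\o}gsgaard, Kamma, Larsen, Nelson and Schwiegelshohn~\cite{HKLNS} asked whether $\lg d$ can take the place of $\lg n$ when $d\ll n$. They obtained
\begin{equation}\label{eq:old}
s=O\left(\frac1\eps\left(\frac{\lg n}{\lg(1/\eps)}+\lg^{2/3}n\,\lg^{1/3}d\right)\right),
\end{equation}
and showed that the first term is necessary whenever $m\le(\eps d/\lg n)^{1-o(1)}$. These lower bounds hold even if the matrix is chosen after seeing the points. One can instead pass through an intermediate dimension that is $R$ times larger, which divides the sparsity of~\cite{KN14} by $\lg R$~\cite{Coh16}. For polylogarithmic $R$, this saves only a factor $\lg\lg n$.

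\paragraph{Embedding a Set Rather Than a Point.}
For fixed $\eps$, all of these methods spend about $\lg n$ operations per non-zero on very sparse data. They handle one point at a time, so a large $n$ only makes their task harder. We start from the regime of~\cite{HKLNS}, in which points are plentiful, and use the other points to help embed each one. The resulting savings turn out to apply for every $d$.

\subsection{Main Results}
Points are given as lists of their non-zero entries, and $N$ denotes the total number of these entries. We work on a real RAM, where arithmetic and comparisons on reals take unit time. The machine also has words of at least $\lg(n+d+N)$ bits, with the usual operations. In unit time it can draw a random word, convert a word to a real, or take the floor of a real \emph{of magnitude $n^{O(1)}$}. Throughout, $0<\eps\le1/2$ and $n$ exceeds a sufficiently large constant.

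\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given $x_1,\dots,x_n\in\R^d$ with $N$ non-zeros in total, outputs $y_1,\dots,y_n\in\R^m$ with $m=\Theta(\eps^{-2}\lg n)$. The output satisfies~\eqref{eq:jl} with probability $1-O(1/n)$, and the expected running time is
\[
O\left(\frac{\lg(1/\eps)\,\lg m}{\eps}\cdot N+nm+n\lg n\lg\lg n\right).
\]
For fixed $\eps$, this is $O((N+n\lg n)\lg\lg n)$.
\end{theorem}

For fixed $\eps$, the cost per non-zero thus drops exponentially, from $\lg n$ to $\lg\lg n$. It matches the $O(\lg m)$ cost per coordinate of the Fourier-based transforms, but only non-zero coordinates are charged. Nothing is assumed about the magnitude or precision of the entries, or about the distances. If $d\le n^{O(1)}$ and the entries are $O(\lg n)$-bit integers, the same bound holds on an ordinary word RAM.

The algorithm needs the whole point set in advance, and the map $x_p\mapsto y_p$ is not linear. Some applications require one linear map that is chosen before the data. For these, we obtain a smaller saving by a different method.

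\begin{theorem}\label{thm:linear}
Let $d\ge2$, $\bar d=\min\{d,n\}$ and
\[
\tau=\frac1\eps\cdot\min\left\{\lg\bar d,\ (\lg n\,\lg\bar d)^{1/3},\ (\eps^{-1}\lg n)^{1/2}\right\}.
\]
There is a distribution over matrices $A\in\R^{m\times d}$ with $m=O(\eps^{-2}\lg n)$ such that, for any $x_1,\dots,x_n\in\R^d$, the vectors $y_p=Ax_p$ satisfy~\eqref{eq:jl} with probability $1-O(1/\bar d)$. These $n$ vectors can together be computed exactly in expected time
\[
(\tau N+nm)\cdot2^{O(\sqrt{\lg\lg n})}.
\]
The input values are only added, subtracted and multiplied by constants.
\end{theorem}

Up to the last factor, the first term in $\tau$ is the Kane-Nelson bound with $\lg d$ in place of $\lg n$. This is the dependence that~\cite{HKLNS} sought and proved impossible for sparsity. For all $d\le n$ and all $\eps$, the cost per non-zero is below~\eqref{eq:old} by a factor of at least $(\lg n)^{1/3-o(1)}$.

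Neither theorem removes the factor $1/\eps$. In particular, Theorem~\ref{thm:main} gains over~\cite{KN14} only when $\lg(1/\eps)=o(\sqrt{\lg n})$. Both results are asymptotic, and we do not know whether the factor $\lg\lg n$ is necessary.

\paragraph{Related Work.}
The closest precedent is due to Alman and Yu~\cite{AY20}. They maintain $\lg n$ CountSketches, each with a constant number of buckets, under $O(\lg n)$-bit integer updates. Word packing and fast matrix multiplication give them update time $O(\lg^{0.582}n)$, or $O(\lg^{0.187}n)$ with arbitrary word operations. Bamberger and Krahmer~\cite{BK21} speed up the embedding of a whole set of dense points by rectangular matrix multiplication.

Indyk and Wagner~\cite{IW17} showed that a point set can be stored as low-precision displacements along a tree; see also~\cite{IRW17}. Their goal is a short encoding. We need such a representation \emph{before} reducing the dimension, so it must respect sparsity and be found in nearly linear time.

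\section{Technical Overview}

\paragraph{Low Precision.}
Fix $\eps$, and suppose that every entry is an integer of $O(\lg\lg n)$ bits. An entry times a column of a JL matrix then fits in $O(\lg\lg n)$ words, and packed arithmetic gives the desired time. We cannot simply round the input to this precision, because that destroys small distances. Storing rounded differences along an arbitrary spanning tree also fails, since two nearby points may be joined by a long path on which errors accumulate.

\paragraph{Rounding a Point Set.}
Suppose that we can find nearest neighbors up to a factor $K$. We remove a constant fraction of the points and express each one as a surviving near neighbor plus a rounded difference. Then we recurse on the survivors. Passing to a near neighbor stretches any distance by $O(K)$, so the survivors need only $O(\lg K)$ more bits of precision than the removed points. Precision thus grows linearly with the depth of the recursion, while the number of points falls geometrically. On average, $O(\lg K)$ bits per non-zero suffice.

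\paragraph{Trading Precision for Dimension.}
Finding near neighbors quickly requires a low-dimensional embedding, which is what we set out to compute. We break this circle by improving the embedding gradually. A random matrix with $b$-bit entries and $O(\lg n/b)$ rows has distortion $2^{O(b)}$ for $b\ge\lg\lg n$, and each of its columns fits in $O(1)$ words. Given such an embedding for the parameter $2b$, we can round the points to $O(b)$ bits per non-zero. We can then apply the matrix for the parameter $b$ in \emph{constant} time per non-zero. Starting from a projection onto a line, $O(\lg\lg n)$ halvings of $b$ lead to polylogarithmic distortion. A last rounding then prepares the points for the Kane-Nelson matrix.

\paragraph{Linear Embeddings.}
For Theorem~\ref{thm:linear} we may not round. Instead, we cut each product $Ax_p$ into small square matrix-vector products. If only $\sqrt n$ different small matrices can occur, then the same matrix typically occurs for many points. As in the Four Russians and mailman algorithms~\cite{ADKF70,LZ09}, we group equal submatrices. Each group is a very rectangular matrix product, which takes almost linear time~\cite{LR83}. It remains to design a JL matrix whose columns consist of few blocks, each with a short description. We obtain one by concatenating two codes.

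\section{Rounding a Point Set}\label{sec:round}
In this section the points are distinct. Here and later, we first rename the coordinates by hashing, so that we only store data for the at most $N$ coordinates that occur.

\begin{definition}
A \emph{guide} of dimension $k$ and quality $\Lambda$ is a list $z_1,\dots,z_n\in\R^k$ with
\[
\|x_p-x_q\|\le\|z_p-z_q\|_\infty\le\Lambda\|x_p-x_q\|\qquad\text{for all }p,q.
\]
\end{definition}

\begin{definition}
A \emph{$b$-packet} is a vector in $\{0,\dots,2^b-1\}^d$ with at most $2^b$ non-zeros. A \emph{$b$-description} of points $\tilde x_1,\dots,\tilde x_n$ consists of a rooted tree on $[n]$ and, for each non-root $p$ with parent $\pa(p)$, an expression of $\tilde x_p-\tilde x_{\pa(p)}$ as a real linear combination of $b$-packets.
\end{definition}

Once we know the image of every packet under a matrix $A$, a traversal of the tree gives all $A(\tilde x_p-\tilde x_{\mathrm{root}})$. This takes $O(1)$ time per row of $A$ for each packet and each point.

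\begin{theorem}\label{thm:round}
Suppose we are given a guide $u$ of dimension $1$ and quality $\Gamma=n^{O(1)}$, and a guide $z$ of dimension $k=O(\lg n/\lg\lg n)$ and quality $\Lambda\le\Gamma$. Let $0<\eta\le1/2$, and let $b=O(\lg n)$ be an integer with $\lg(\eta^{-1}\Lambda\lg n)=O(b)$. In expected time $O(N+n\lg n)$ we can compute a $b$-description of points $\tilde x_p$ such that
\begin{equation}\label{eq:close}
\|(\tilde x_p-\tilde x_q)-(x_p-x_q)\|\le\eta\|x_p-x_q\|\qquad\text{for all }p,q.
\end{equation}
In expectation, the description has $O(n+N/2^b)$ packets with $O(N)$ non-zeros in total.
\end{theorem}

The guides are used only through the next lemma, which is proved at the end of the section.

\begin{lemma}\label{lem:thin}
Under the assumptions of Theorem~\ref{thm:round}, there is a $K=O(\Lambda\lg n)$, $K\ge1$, for which the following holds. Given $S\subseteq[n]$ with $|S|\ge2$, we can compute in expected time $O(|S|\lg n)$ a random set $T\subseteq S$ and a map $\pa:T\to S\setminus T$ such that:
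\begin{enumerate}
\item[(a)] $\|x_p-x_{\pa(p)}\|\le K\|x_p-x_q\|$ for all $p\in T$ and $q\in S\setminus\{p\}$;
\item[(b)] every point is the parent of at most two points of $T$;
\item[(c)] every $p\in S$ belongs to $T$ with probability at least $1/8$.
\end{enumerate}
\end{lemma}

Let $S_0=[n]$. While $|S_t|\ge2$, apply the lemma to $S_t$ with fresh randomness, obtaining $T_t$, and let $S_{t+1}=S_t\setminus T_t$. The last remaining point is the root. Put $\eta_t=\eta(5K)^{-t}$.

For $p\in T_t$, we round $v_p=x_p-x_{\pa(p)}$ as follows. Split its non-zeros into at most $2+\|v_p\|_0/2^b$ chunks, each having at most $2^b$ entries, all of the same sign. For a chunk $v$, choose $\lambda$ with $\|v\|_\infty<\lambda\le2\|v\|_\infty$, and keep the first $J_t$ digits in base $2^b$ of each $|v_j|/\lambda$. The rounded chunk is a linear combination of $J_t$ packets, one for each digit position. Its error has norm at most $2^{b/2+1-bJ_t}\|v\|$. Since $\lg(5K/\eta)=O(b)$, some $J_t=O(t+1)$ makes this at most $\eta_{t+1}\|v\|$. The chunks have disjoint supports, so the sum $\tilde v_p$ of the rounded chunks satisfies
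\begin{equation}\label{eq:step}
\|\tilde v_p-v_p\|\le\eta_{t+1}\|v_p\|.
\end{equation}
Define $\tilde x_{\mathrm{root}}=x_{\mathrm{root}}$ and $\tilde x_p=\tilde x_{\pa(p)}+\tilde v_p$. These points are never written out. Theorem~\ref{thm:round} follows from the next two claims.

\begin{claim}
Let $e_p=\tilde x_p-x_p$. For all $t$ and all $p,q\in S_t$, we have $\|e_p-e_q\|\le\eta_t\|x_p-x_q\|$. In particular, \eqref{eq:close} holds.
\end{claim}
\begin{proof}
We use downward induction on $t$. The claim is trivial when $|S_t|=1$. Otherwise, take distinct $p,q\in S_t$ and let $\Delta=\|x_p-x_q\|$. Let $p'=\pa(p)$ if $p\in T_t$ and $p'=p$ otherwise, and define $q'$ in the same way. Then $p',q'\in S_{t+1}$. By (a) and~\eqref{eq:step},
\[
\|x_p-x_{p'}\|\le K\Delta\qquad\text{and}\qquad\|e_p-e_{p'}\|\le\eta_{t+1}K\Delta,
\]
and the same holds for $q$. Hence $\|x_{p'}-x_{q'}\|\le(1+2K)\Delta$. The induction hypothesis now gives
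\[
\|e_p-e_q\|\le2\eta_{t+1}K\Delta+\eta_{t+1}(1+2K)\Delta\le\eta_t\Delta.\qedhere
\]
\end{proof}

\begin{claim}
The expected size and construction time are as stated in Theorem~\ref{thm:round}.
\end{claim}
\begin{proof}
By (c), iteration $t$ takes place and involves a given point with probability at most $(7/8)^t$. By (b),
\[
\sum_{p\in T_t}\|v_p\|_0\le3\sum_{p\in S_t}\|x_p\|_0.
\]
The expected number of digits is therefore at most $\sum_t3J_t(7/8)^tN=O(N)$, and each digit takes constant time to extract. The expected number of packets is at most $\sum_tJ_t(7/8)^t(2n+3N/2^b)=O(n+N/2^b)$. The calls to Lemma~\ref{lem:thin} take expected time $\sum_t(7/8)^t\,O(n\lg n)=O(n\lg n)$.
\end{proof}

The proof of Lemma~\ref{lem:thin} combines familiar tools: reduction to polynomial aspect ratio~\cite{HM06}, shifted quadtrees~\cite{Ber93}, range reduction~\cite{KR84}, and sampling along a nearest-neighbor graph~\cite{BM11}. We can afford only one quadtree per point, so we certify the neighbors it finds and ignore the points for which certification fails.

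\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Let $\mu(p)=\min_{q\in S\setminus\{p\}}\|z_p-z_q\|_\infty$. Note that $|u_p-u_q|$ and $\|z_p-z_q\|_\infty$ are always within a factor $\Gamma$ of each other.

\emph{Step 1: reducing the aspect ratio.}
Sort $S$ by $u$, and call the intervals between consecutive values \emph{gaps}. Let $g_p$ be the length of the shortest gap with endpoint $p$. Then $g_p/\Gamma\le\mu(p)\le\Gamma g_p$. Put $\Theta=n\Gamma^2$, and partition $S$ greedily into classes. The next class has as its \emph{base} $r$ the smallest remaining $g_p$, and contains all $p$ with $g_p\in[r,\Theta r)$.

For each base $r$, list the endpoints of all gaps with length in $[r/\Theta,\Theta^2r]$, in the order of $u$. Cut this list wherever consecutive values differ by more than $\Theta^2r$, and call the parts \emph{windows}. A window has $z$-diameter at most $\Gamma n\Theta^2r\le\Theta^3r$. Consecutive bases differ by a factor of at least $\Theta$, so each gap is used for at most four bases. The windows thus have total size $O(|S|)$, and sorting finds them in time $O(|S|\lg n)$.

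Every $p$ in the class with base $r$ lies in a window for $r$. We claim that this window contains a point $q'\ne p$ with $\|z_p-z_{q'}\|_\infty\le2\mu(p)$. Let $q$ attain $\mu(p)$. Then $|u_p-u_q|\le\Gamma^2g_p\le\Theta^2r$. Walk from $q$ towards $p$ in sorted order, and stop at the first point $q'$ whose next gap has length at least $r/\Theta$. Since $g_p\ge r$, we stop before reaching $p$. That gap lies between $p$ and $q$, so $q'$ is listed and belongs to the window of $p$. Finally, $\|z_q-z_{q'}\|_\infty\le\Gamma nr/\Theta=r/\Gamma\le\mu(p)$, which proves the claim.

\emph{Step 2: finding candidates.}
Fix a window for the base $r$, and call its members from the class of $r$ \emph{queries}. Windows without queries are skipped. Translate the vectors $z_q$ of the window, divide by $r/\Theta$, and round down, obtaining integer vectors $\hat z_q\in[0,\Theta^4]^k$. A query is at least $n$ units away from every other point, so rounding changes its distances by a factor of at most $2$. Keep one point from each set of equal vectors. This keeps every query.

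Choose $L=O(\lg n)$ with $2^{L-1}>\Theta^4$, and a uniform shift $\sigma\in\{0,\dots,2^{L-1}-1\}^k$. The \emph{cell} of $q$ at level $\ell$ is $\lfloor(\hat z_q+\sigma)/2^\ell\rfloor$. Cells are distinct at level $0$ and equal at level $L$. For every $p$, we find the smallest level $\ell(p)$ at which $p$ shares its cell, and a point $\pi(p)$ with which it does so.

This is done recursively. A subproblem is a set $Q$ of at least two points whose cells are distinct at level $\ell_0$ and equal at level $\ell_1$. If $\ell_1=\ell_0+1$, the answers are immediate. Otherwise, group $Q$ by its cells at the middle level. Recurse on each group of size at least two with the lower half of the levels, which gives the answers for its members. If there are at least two groups, also recurse on one representative per group with the upper half, which gives the answers for the singleton groups. The sum of $|Q|-1$ over all subproblems does not increase with the depth, and the depth is $O(\lg\lg n)$. Grouping by hashing takes expected time $O(k)$ per point. The total is $O(k\lg\lg n)=O(\lg n)$ per point of the window.

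\emph{Step 3: certifying candidates.}
Let $c=\lceil\lg(8k)\rceil$. Say that $p$ is \emph{padded} at level $\ell$ if all integer vectors within $\ell_\infty$ distance $2^\ell/(8kc)$ of $\hat z_p$ have the same cell as $p$ at that level. We \emph{accept} a query $p$ if it is padded at level $\ell(p)-1$.

Let $\hat\mu$ be the $\ell_\infty$ distance from $\hat z_p$ to the nearest other vector of the window. If $p$ is accepted, then $\hat\mu>2^{\ell(p)}/(16kc)$, whereas $\|\hat z_p-\hat z_{\pi(p)}\|_\infty<2^{\ell(p)}$. Together with Step 1 and $kc=O(\lg n)$, this gives
\begin{equation}\label{eq:ann}
\|z_p-z_{\pi(p)}\|_\infty\le O(\lg n)\cdot\mu(p).
\end{equation}
To bound the probability of acceptance, let $2^j\le\hat\mu<2^{j+1}$. We always have $\ell(p)\ge j+1$. At level $j+c$, the point $p$ is separated from its nearest neighbor with probability at most $k\hat\mu/2^{j+c}\le1/4$. At any fixed level below $L$, it fails to be padded with probability at most $1/(4c)$. So with probability at least $1/2$, we have $\ell(p)\le j+c$ and $p$ is padded at all levels in $[j,j+c-1]$ that are below $L$. In that case $p$ is accepted.

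\emph{Step 4: choosing parents.}
For each $q$, sort the accepted points with $\pi(p)=q$ as $p_1,p_2,\dots$ by increasing $\|z_p-z_q\|_\infty$. Set $\pa(p_1)=q$ and $\pa(p_i)=p_{i-1}$ for $i>1$. Every point is now the parent of at most two points, which gives (b). By the triangle inequality, \eqref{eq:ann} holds for $\pa$ at the cost of a factor $2$. Since $z$ is a guide of quality $\Lambda$, this gives (a). Finally, toss a fair coin for every point of $S$, and let $T$ consist of the accepted points that get heads and whose parent gets tails. Then no point of $T$ has its parent in $T$, and (c) holds.
\end{proof}

\section{Embedding Time Upper Bound}\label{sec:time}
We now prove Theorem~\ref{thm:main}. We first construct a guide of polylogarithmic quality, and then apply a sparse JL matrix to packets.

For an integer $b$, let $D=2^b$ and $k_b=\lceil8\lg n/b\rceil$. Let $H_b$ be a $k_b\times d$ matrix with independent entries $2t-(D-1)$, where $t$ is uniform in $\{0,\dots,D-1\}$.

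\begin{lemma}\label{lem:guide}
Let $b\ge\lg\lg n$. For any $n$ fixed points, with probability at least $1-n^{-2}$, all their differences $v$ satisfy $2\|v\|\le\|H_bv\|_\infty\le\frac12D^2\|v\|$.
\end{lemma}
\begin{proof}
Let $\|v\|=1$, let $h$ be a row of $H_b$, and let $\xi$ be independent and uniform in $[-1,1]^d$. Then $h+\xi$ is uniform in $[-D,D]^d$. Every hyperplane section of the unit cube has volume at most $\sqrt2$~\cite{Bal86}, so $\langle h+\xi,v\rangle$ has density at most $\sqrt2/(2D)$. By Chebyshev's inequality, $|\langle\xi,v\rangle|\le1$ with probability at least $2/3$. Therefore
\[
\Pr[|\langle h,v\rangle|\le2]\le\tfrac32\Pr[|\langle h+\xi,v\rangle|\le3]\le7/D\le D^{-1/2}.
\]
The lower bound thus fails with probability at most $D^{-k_b/2}\le n^{-4}$. By Hoeffding's inequality and $D\ge\lg n$, the upper bound fails with probability at most $2k_be^{-D^2/8}\le n^{-4}$. Take a union bound over the pairs.
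\end{proof}

Let $b_0$ be the smallest power of two with $b_0\ge8\lg n$. The matrix $H_{b_0}$ has one row, so we compute all $u_p=H_{b_0}x_p$ directly in time $O(N+n)$. With probability at least $1-n^{-2}$, this is a guide of quality $\Gamma=4^{b_0}=n^{O(1)}$. Sorting by $u$ reveals duplicate points, which we remove and later give equal images. We keep $u$ for all calls to Theorem~\ref{thm:round}.

\begin{claim}\label{c:improve}
Let $\lg\lg n\le b\le b_0/2$. Given $u$ and a guide of dimension $k_{2b}$ and quality $4^{2b}$, we can compute in expected time $O(N+n\lg n)$ a list that, with probability at least $1-n^{-2}$, is a guide of dimension $k_b$ and quality $4^b$.
\end{claim}
\begin{proof}
Apply Theorem~\ref{thm:round} with $\eta=1/2$ and this $b$. Only then sample $H_b$, so that it is independent of the points $\tilde x_p$. By~\eqref{eq:close} and Lemma~\ref{lem:guide}, the vectors $H_b(\tilde x_p-\tilde x_{\mathrm{root}})$ form the required guide with the stated probability.

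To compute them, store the numbers $t$ of each column in one integer, using $k_b$ fields of $3b$ bits. This integer has $O(\lg n)$ bits and is sampled by masking $O(1)$ random words. For a packet $w$, multiply the integer of column $j$ by $w_j$ and sum over the support of $w$. Every field stays below $2^{3b}$, so there are no carries between fields. Unpacking, doubling and subtracting $(D-1)\sum_jw_j$ gives $H_bw$ in time $O(\|w\|_0+k_b)$. Since $k_b\le\lg n\le2^b$, the expected total is $O(N+k_b(n+N/2^b))=O(N+n\lg n)$.
\end{proof}

For the last step we use the block construction of Kane and Nelson. Its $m=sG$ rows form $s$ groups of $G$ rows. Independently for each column and each group, one uniformly chosen entry is $\pm1/\sqrt s$ with a uniform sign, and the others are zero.

\begin{theorem}[Kane and Nelson~\cite{KN14}]\label{thm:kn}
There are $s=\Theta(\eps^{-1}\lg n)$ and $G=\Theta(1/\eps)$ for which this matrix $A$ satisfies $\|Av\|^2\in(1\pm\eps/4)\|v\|^2$ with probability at least $1-n^{-3}$, for every fixed $v$.
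\end{theorem}

Decreasing $\eps$ by a constant factor, we may take $G\ge2$ to be a power of two. The next lemma runs a sorting network on many packed lists at once, in the manner of packed sorting~\cite{AH97}.

\begin{lemma}\label{lem:packed}
Let $b=\lceil\lg m\rceil$, and suppose that $b\lg G\le c_0\lg n$ for a small constant $c_0>0$. After $O(n)$ preprocessing, a column of $A$ can be sampled in time $O(b/\eps)$, and $Aw$ can be computed for any $b$-packet $w$ in time $O(\eps^{-1}b\lg G\cdot\|w\|_0+m)$.
\end{lemma}
\begin{proof}
A \emph{record} consists of a key in $[G]\cup\{\infty\}$ and an integer value of magnitude at most $2^{2b}$. It takes $f=O(b)$ bits. We pack $a=\lfloor\lg n/(4f)\rfloor=\Theta(\lg n/b)$ records into a word and call their positions \emph{lanes}. Any fixed operation on two records can be performed in all lanes of two words by one lookup in a table of size at most $\sqrt n$. We need $O(1)$ such tables. We also need a sorting network on $2G$ inputs with $O(G\lg G)$ comparators~\cite{AKS83}. As $G=n^{o(1)}$, all of these can be built in time $O(n)$.

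Divide the $s$ groups into $\lceil s/a\rceil=O(b/\eps)$ slabs of at most $a$ groups, with one lane per group. For each slab, a column is stored as one word. Its records have the chosen rows as keys and the signs as values. Such a word is sampled in constant time.

To process $w$ in one slab, keep $G$ accumulator words, the $i$th having key $i$ and initial value $0$ in every lane. Take the non-zeros of $w$ in batches of $G$, padding the last batch with zeros. Multiply the values in each column word by $w_j$. Then sort these $G$ words together with the accumulators by key, in all lanes at once. Sweep from left to right. Whenever a record has the same key as the next record in its lane, add its value to that record and change its own key to $\infty$. Each key in $[G]$ now occurs exactly once per lane. After a second sort, the first $G$ words are the updated accumulators. No value exceeds $\sum_jw_j\le2^{2b}$ in magnitude.

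Finally, unpack the accumulators and divide by $\sqrt s$. The total time is
\[
O(b/\eps)\cdot(\|w\|_0/G+1)\cdot O(G\lg G)+O(m).
\]
This is the claimed bound, since $\eps^{-1}Gb\lg G=O(m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the hypothesis of Lemma~\ref{lem:packed} fails, then $\lg n=O(\lg(1/\eps)\lg m)$, and applying $A$ directly is within the claimed time. So assume that it holds.

Starting from $u$, apply Claim~\ref{c:improve} with $b=b_0/2,b_0/4,\dots$, stopping when $\lg\lg n\le b<2\lg\lg n$. These $O(\lg\lg n)$ rounds take expected time $O((N+n\lg n)\lg\lg n)$. They produce a guide of dimension $O(\lg n/\lg\lg n)$ and quality at most $\lg^4n$.

With this guide, apply Theorem~\ref{thm:round} for $\eta=\eps/4$ and $b=\lceil\lg m\rceil$. Then sample $A$ and output $y_p=A(\tilde x_p-\tilde x_{\mathrm{root}})$. By Lemma~\ref{lem:packed} and $2^b\ge m$, this takes expected time
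\[
O\big(\eps^{-1}b\lg G\cdot N+m(n+N/2^b)\big)=O\big(\eps^{-1}\lg(1/\eps)\lg m\cdot N+nm\big).
\]
The points $\tilde x_p$ are independent of $A$. By Theorem~\ref{thm:kn} and~\eqref{eq:close}, with probability at least $1-1/n$ every squared distance changes by a factor between $(1-\eps/4)^3\ge1-\eps$ and $(1+\eps/4)^3\le1+\eps$.

The time bound for each round assumes that the earlier guides are valid, and some guide is invalid with probability $O(n^{-2}\lg\lg n)$. To cover this case, abort if an operation is illegal or if the time exceeds $n$ times the claimed bound. The expected time is then as claimed. By Markov's inequality, the time limit adds $O(1/n)$ to the failure probability.
\end{proof}

We add two remarks. First, Theorem~\ref{thm:kn} also applies to the vectors $e_p-e_q$. With probability $1-O(1/n)$, the output therefore satisfies $\|(y_p-y_q)-A(x_p-x_q)\|\le\eps\|x_p-x_q\|$ for all pairs. So it approximates the Kane-Nelson embedding itself, at every scale.

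Second, suppose that $d\le n^{O(1)}$ and the entries are $O(\lg n)$-bit integers. Choose every $\lambda$ in Section~\ref{sec:round} to be a power of two, and skip zero packets. All $\tilde x_p$ are then integer vectors of polynomial norm, and every number in the algorithm has $O(\lg n)$ bits, apart from the common factor $1/\sqrt s$. This gives the word RAM version of the theorem.

\section{Linear Embeddings}
This section proves Theorem~\ref{thm:linear}. We use a quantitative form of the fact that very rectangular matrix products take almost linear time~\cite{LR83}. A self-contained proof is in the appendix.

\begin{lemma}\label{lem:batch}
For every $a\ge2$ there is a $Q$ with $\lg Q=2^{O(\sqrt{\lg a})}$ such that an $a\times a$ matrix can be multiplied by $Q$ vectors, by a bilinear algorithm, in $Qa\cdot2^{O(\sqrt{\lg a})}$ operations.
\end{lemma}

\paragraph{The Matrix.}
Let $g$ and $h$ be integers with $2\le h\le\lg n$ and $1\le g\le\min\{2^{h/2},\lceil1/\eps\rceil\}$. For a large constant $C$, put
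\[
B=\left\lceil\frac{C\lg n}{\eps h}\right\rceil,\qquad G=\left\lceil\frac1{\eps g}\right\rceil,\qquad m=BGhg=O(\eps^{-2}\lg n).
\]
Fix vectors $\psi_r(\zeta)\in\{-1,1\}^g$, for $r\in[h]$ and $\zeta\in\{0,1\}^h$, such that
\begin{equation}\label{eq:inner}
\sum_{r=1}^h\langle\psi_r(\zeta),\psi_r(\zeta')\rangle^2\le8hg\qquad\text{whenever }\zeta\ne\zeta'.
\end{equation}
For $g=1$, take $\psi\equiv1$. In general, independent uniform sign vectors satisfy $\E\exp(\langle\psi,\psi'\rangle^2/(4g))\le\sqrt2$. A random choice thus violates~\eqref{eq:inner} with probability at most $\frac12\cdot4^h2^{h/2}e^{-2h}\le\frac12$. We use $g>1$ only with $h=o(\lg n)$, and then sampling and checking takes expected time $n^{o(1)}$.

The rows of $A$ form $B$ groups, each consisting of $G$ blocks of $hg$ rows. For each group $t$ and column $j$, choose independently and uniformly a block $\beta_{tj}\in[G]$, a seed $\zeta_{tj}\in\{0,1\}^h$, and signs $\sigma_{t1j},\dots,\sigma_{thj}$. In group $t$, column $j$ is zero outside block $\beta_{tj}$. Inside that block it equals $1/\sqrt{Bhg}$ times the \emph{pattern}
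\[
\big(\sigma_{t1j}\psi_1(\zeta_{tj}),\dots,\sigma_{thj}\psi_h(\zeta_{tj})\big).
\]
At most $F=\min\{d,4^h\}$ patterns occur in a group. They are named by $j$ if $F=d$, and by the seed and signs otherwise.

The following analysis extends that of the code-based construction in~\cite{KN14}.

\begin{claim}\label{c:jl}
If $G=1$ or $h\lg\bar d\le g\lg n$, then the vectors $Ax_p$ satisfy~\eqref{eq:jl} with probability $1-O(1/\bar d)$.
\end{claim}
\begin{proof}
Let $x$ be one of the at most $n^2$ normalized differences. Let $c_{trj}\in\R^{Gg}$ be the unit vector that has $\psi_r(\zeta_{tj})/\sqrt g$ in position $\beta_{tj}$ and zeros elsewhere. Then
\[
\|Ax\|^2-1=\frac1{Bh}\sum_{t,r}\sum_{i\ne j}\sigma_{tri}\sigma_{trj}\,x_ix_j\langle c_{tri},c_{trj}\rangle=\sigma^\top M\sigma,
\]
where $M$ is block diagonal, has zero diagonal, and is independent of $\sigma$. Each block of $BhM$ is a difference of two positive semidefinite matrices of trace $1$. Hence $\|M\|\le1/(Bh)$.

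Let $K_{ij}$ count the groups in which columns $i\ne j$ have the same block, and let $K'_{ij}$ count those in which they also have the same seed. Write $\bar K=\sum_{i\ne j}x_i^2x_j^2K_{ij}$, and define $\bar K'$ likewise. By~\eqref{eq:inner},
\[
\|M\|_F^2\le\frac{8\bar K/g+\bar K'}{B^2h}.
\]
The variable $K'_{ij}$ is binomial with $B$ trials and success probability $2^{-h}/G\le\eps2^{-h/2}$. Hence $\E\,2^{hK'_{ij}/2}\le e^{\eps B}$. The weights $x_i^2x_j^2$ sum to at most $1$, so by convexity the same bound holds for $\bar K'$. It follows that
\[
\Pr[\bar K'>6\eps B]\le e^{\eps B}2^{-3\eps Bh}\le2^{-\eps Bh}\le n^{-C}.
\]
We next show that $\bar K\le3\eps Bg$. If $G=1$, this always holds, because $\eps g\ge1$. Otherwise, $\E\,2^{K_{ij}}\le e^{\eps Bg}$, and so
\[
\Pr[K_{ij}>3\eps Bg]\le2^{-\eps Bg}\le\bar d^{-C}.
\]
For $d\le n$, take one union bound over all pairs $i,j$. For $d>n$, convexity gives the same tail bound for $\bar K$, and we take a union bound over $x$.

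With probability $1-O(1/\bar d)$, we thus have $\|M\|_F^2\le30\eps/(Bh)$ for every $x$. Conditioned on such blocks and seeds, the Hanson-Wright inequality~\cite{RV13} gives, for an absolute constant $c>0$,
\[
\Pr[|\sigma^\top M\sigma|>\eps]\le2\exp\left(-c\min\left\{\frac{\eps^2}{\|M\|_F^2},\frac\eps{\|M\|}\right\}\right)\le2e^{-c\eps Bh/30}\le n^{-3}.
\]
A union bound over $x$ completes the proof.
\end{proof}

\begin{claim}\label{c:tiles}
If $hg\lg(F+1)\le\frac12\lg n$, then all $Ax_p$ can be computed in time $(BN+nm)2^{O(\sqrt{\lg\lg n})}$.
\end{claim}
\begin{proof}
Sampling the columns that occur takes expected time $O(BN)$. Let $a=hg\le\lg n$, and consider one group. For each point and each block, list the non-zeros of the point whose columns use that block. Cut each list into pieces of length $a$, padding the last piece with zeros and zero patterns. This gives at most $N/a+nG$ pieces.

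The contribution of a piece is its vector of values multiplied by an $a\times a$ matrix of patterns. There are at most $(F+1)^a\le\sqrt n$ such matrices. Bucket the pieces by the names of their patterns, and apply Lemma~\ref{lem:batch} within each bucket, in batches of $Q=n^{o(1)}$. Filling up the last batch of each bucket adds at most $\sqrt nQ\le n$ pieces. Then add every result to its block of its point. The group takes time $(N+naG)2^{O(\sqrt{\lg\lg n})}$. Summing over the $B$ groups gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Write $P=\lg n$ and $L=\lg\bar d$. We choose $g$ and $h$ so that both claims apply and $B=O(\tau)$. Note that $\lg(F+1)\le3h$.

If $L\le\sqrt P$, then $\bar d=d$. Take $g=1$ and $h=\lfloor P/(4L)\rfloor$. Then $hL\le gP$ and $hg\lg(F+1)\le2hL\le P/2$. This gives $B=O(L/\eps)$.

If $L>\sqrt P$, take
\[
h=\left\lfloor\tfrac14(P^2/L)^{1/3}\right\rfloor,\qquad g=\min\left\{\left\lceil(L^2/P)^{1/3}\right\rceil,\lceil1/\eps\rceil\right\}.
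\]
Then $G=1$ or $hL\le gP$, and $3h^2g\le3P/8$. This gives $B=O((PL)^{1/3}/\eps)$. Since $L\le(PL)^{1/3}$ exactly when $L\le\sqrt P$, these two choices cover the first two terms of $\tau$.

The third term can be smaller than the second only if $1/\eps\le P^{1/3}$. In that case, take $g=\lceil1/\eps\rceil$ and $h=\lfloor\sqrt{P/(6g)}\rfloor$. Then $G=1$, $3h^2g\le P/2$ and $B=O(\eps^{-3/2}\sqrt P)$.

In the last two choices, $g=O(P^{1/3})$ and $\Omega(P^{1/3})\le h\le\sqrt P$. Hence $g\le2^{h/2}$ and $h=o(\lg n)$, as required.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AC09} N.~Ailon and B.~Chazelle. The fast Johnson-Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.}, 2009.
\bibitem{AL09} N.~Ailon and E.~Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. \emph{Discrete Comput. Geom.}, 2009.
\bibitem{AKS83} M.~Ajtai, J.~Koml\'os and E.~Szemer\'edi. An $O(n\log n)$ sorting network. \emph{STOC}, 1983.
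\bibitem{AH97} S.~Albers and T.~Hagerup. Improved parallel integer sorting without concurrent writing. \emph{Inform. and Comput.}, 1997.
\bibitem{AY20} J.~Alman and H.~Yu. Faster update time for turnstile streaming algorithms. \emph{SODA}, 2020. arXiv:1911.01351.
\bibitem{ADKF70} V.~Arlazarov, E.~Dinic, M.~Kronrod and I.~Farad\v zev. On economical construction of the transitive closure of a directed graph. \emph{Dokl. Akad. Nauk SSSR}, 1970.
\bibitem{Bal86} K.~Ball. Cube slicing in $\R^n$. \emph{Proc. Amer. Math. Soc.}, 1986.
\bibitem{BK21} S.~Bamberger and F.~Krahmer. Optimal fast Johnson-Lindenstrauss embeddings for large data sets. arXiv:1712.01774.
\bibitem{Ber93} M.~Bern. Approximate closest-point queries in high dimensions. \emph{Inform. Process. Lett.}, 1993.
\bibitem{BM11} K.~Buchin and W.~Mulzer. Delaunay triangulations in $O(\mathrm{sort}(n))$ time and more. \emph{J. ACM}, 2011.
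\bibitem{Coh16} M.~B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. \emph{SODA}, 2016.
\bibitem{CW90} D.~Coppersmith and S.~Winograd. Matrix multiplication via arithmetic progressions. \emph{J. Symbolic Comput.}, 1990.
\bibitem{DKS10} A.~Dasgupta, R.~Kumar and T.~Sarl\'os. A sparse Johnson-Lindenstrauss transform. \emph{STOC}, 2010.
\bibitem{HM06} S.~Har-Peled and M.~Mendel. Fast construction of nets in low-dimensional metrics and their applications. \emph{SIAM J. Comput.}, 2006.
\bibitem{HKLNS} M.~M. H{\o}gsgaard, L.~Kamma, K.~G. Larsen, J.~Nelson and C.~Schwiegelshohn. Sparse dimensionality reduction revisited. arXiv:2302.06165.
\bibitem{IRW17} P.~Indyk, I.~Razenshteyn and T.~Wagner. Practical data-dependent metric compression with provable guarantees. \emph{NeurIPS}, 2017.
\bibitem{IW17} P.~Indyk and T.~Wagner. Near-optimal (Euclidean) metric compression. \emph{SODA}, 2017.
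\bibitem{Jai26} V.~Jain. The sharp dimension bound in the Johnson-Lindenstrauss lemma. arXiv:2608.13782.
\bibitem{JPS} V.~Jain, N.~S. Pillai, A.~Sah, M.~Sawhney and A.~Smith. Fast and memory-optimal dimension reduction using Kac's walk. arXiv:2003.10069.
\bibitem{JL84} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 1984.
\bibitem{KN14} D.~M. Kane and J.~Nelson. Sparser Johnson-Lindenstrauss transforms. \emph{J. ACM}, 2014.
\bibitem{KR84} D.~Kirkpatrick and S.~Reisch. Upper bounds for sorting integers on random access machines. \emph{Theoret. Comput. Sci.}, 1984.
\bibitem{LN17} K.~G. Larsen and J.~Nelson. Optimality of the Johnson-Lindenstrauss lemma. \emph{FOCS}, 2017.
\bibitem{LZ09} E.~Liberty and S.~W. Zucker. The mailman algorithm: a note on matrix-vector multiplication. \emph{Inform. Process. Lett.}, 2009.
\bibitem{LR83} G.~Lotti and F.~Romani. On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoret. Comput. Sci.}, 1983.
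\bibitem{NN13} J.~Nelson and H.~L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. \emph{STOC}, 2013.
\bibitem{RV13} M.~Rudelson and R.~Vershynin. Hanson-Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 2013.
\bibitem{Sch81} A.~Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Comput.}, 1981.
\end{thebibliography}

\appendix
\section{Multiplying One Matrix by Many Vectors}
The identity below cancels unwanted terms by zero-sum padding, in the style of Sch\"onhage~\cite{Sch81} and of Coppersmith and Winograd~\cite{CW90}.

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
Let $q\ge2$. We first multiply a $q\times q$ matrix $M$ by $V=q^{2q-1}$ vectors, using $R=(q+1)^{2q}\le e^2qV$ products and $O(qR)$ additions.

For a tuple $i$ of length $q$, write $i_{-c}$ for $i$ with its $c$th entry deleted. Index the vectors by triples $(c,i_{-c},o_{-c})\in[q]\times[q]^{q-1}\times[q]^{q-1}$. Let $X_c(i,o_{-c})$ be entry $i_c$ of the vector with this index. We want the numbers
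\[
Y_c(i_{-c},o)=\sum_{i_c=1}^qM(o_c,i_c)\,X_c(i,o_{-c}).
\]
Allow the additional value $0$ in every entry of $i$ and $o$. Extend $X_c$, one entry of $i$ at a time, so that its sum over any one entry of $i$ is zero. Let $X_c$ vanish when some entry of $o_{-c}$ is $0$, and let $M$ vanish when an argument is $0$. Compute the $R$ products
\[
Z(i,o)=\Big(\sum_{e=1}^qM(o_e,i_e)\Big)\Big(\sum_{f=1}^qX_f(i,o_{-f})\Big).
\]
Summing over $i_c\in\{0,\dots,q\}$ cancels all terms with $e\ne c$ and leaves
\[
\sum_{f=1}^q\ \sum_{i_c=1}^qM(o_c,i_c)\,X_f(i,o_{-f}).
\]
For each $f\ne c$ in turn, subtract from the current array its value at $o_f=0$. This cancels term $f$, which does not depend on $o_f$. It preserves term $c$, which vanishes at $o_f=0$. What remains is $Y_c$. The extension, the two sums inside $Z$, and the decoding for all $c$ each take $O(qR)$ additions.

The identity does not use commutativity, so it applies to block matrices. Let $T(r)$ be the cost of multiplying a $q^r\times q^r$ matrix by $V^r$ vectors recursively. Then
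\[
T(r)\le R\,T(r-1)+O(qR)(qV)^{r-1},
\]
and hence $T(r)=O(qe^{2r})(qV)^r$. Take $r=\lceil\sqrt{\lg a}\rceil$ and $q=2^r$, and pad the matrix to size $q^r\le a2^{2r}$. With $Q=V^r$, the cost per vector is $a2^{O(r)}$, and $\lg Q\le2qr^2=2^{O(r)}$.

The sequence of operations depends only on $a$. In Claim~\ref{c:tiles} it has length $n^{o(1)}$, so it can be generated once and then executed in constant time per operation.
\end{proof}

\end{document}
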